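# Thompson Sampling Itself Pays a Polynomial Price for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ou, Avella Medina and Cummings proved that $T$ rounds of Thompson Sampling satisfy $\sqrt{T/2}$-Gaussian differential privacy (GDP), and they reduced this parameter by pre-pulling arms and inflating the variance. We determine how far that approach can go. We first show that their privacy bound is tight within a factor of $3/2$, even when only the arms played are released. Consequently, with $N$ arms and large $T$, the best $\eta$-GDP tuning of their algorithm has worst-case regret $\tilde\Theta((NT/\eta)^{2/3})$. We then consider every policy that turns away from a visibly inferior arm within $D$ rounds, as Thompson Sampling does with $D=5$. For $\eta\le1$, $D\ge6$ and large $T$, the optimal worst-case regret of such policies is
$$\Theta\Big(\sqrt{NT}+\frac N\eta\sqrt{T/D}\Big).$$
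The second term is unavoidable even on one fixed instance whose gaps all equal $1/2$. Finally, we attain this rate by subtracting fresh Rayleigh noise from each Gaussian sample. The resulting sampler is $\eta$-GDP with regret $O(\sqrt{NT}/\eta)$, and it needs no pre-pulls, batches, stored noise or discarded data.

## 1 Introduction

Thompson Sampling [Tho33] chooses among $N$ arms by drawing a random estimate of each mean reward and playing the largest. The draws are fresh in every round, and with Gaussian priors they resemble the noise used for differential privacy. Ou, Avella Medina and Cummings [OAC24] turned this resemblance into a guarantee: the unmodified algorithm is $\sqrt{T/2}$-GDP. With $b$ pre-pulls per arm and the variance multiplied by $c$, it is $\sqrt{T/(c(b+1))}$-GDP. For a target of $\eta$-GDP, the best choice of $(b,c)$ in their problem-independent bound gives regret $\tilde O((NT)^{3/4}/\eta)$. One could hope to improve the analysis, the tuning, or the sampling distribution. We settle how much each can give.

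We first show that the privacy analysis leaves almost no room. It charges for publishing every sample, although only the winning arm is published. Even so, the true GDP parameter is at least two thirds of the bound. It follows that no tuning has regret below order $(NT/\eta)^{2/3}$, and this order is attained up to a logarithm.

Next, we prove a lower bound that does not depend on the sampling distribution. Informally, a policy has *reaction time* $D$ if it is likely to interrupt its play of a mediocre arm within $D$ rounds whenever another arm has a perfect record. Every $\eta$-GDP policy with reaction time $D$ has regret $\Omega(N\sqrt{T/D}/\eta)$ on a fixed instance with constant gaps. Fresh samples centered at the empirical means give constant reaction time. Hence no choice of their shape or variance combines constant GDP with regret $o(N\sqrt T)$.

Finally, we construct a sampler that meets the lower bound. Its noise has two components: a Gaussian protects an arm's rewards in rounds that the arm wins, and a Rayleigh variable protects them in rounds that it loses. The two privacy costs add, and they can be tuned separately. The sampler is $1$-GDP with regret $O(\sqrt{NT})$, which is optimal even without privacy.

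### 1.1 Related Work

The closest work is [OAC24]. Hu et al. [HHZ+25] suggested that its $\sqrt T$ guarantee may not be tight. They designed a different algorithm, which stores samples and discards old rewards. For $\alpha\in[0,1]$, it is $\tilde O(T^{(1-\alpha)/4})$-GDP with regret $O(\sum_i\log^{1+\alpha}(T)/\Delta_i)$. Neither paper proves a lower bound. Privacy from exploration noise has also been studied for Gaussian processes [Mac26] and reinforcement learning [LGB+26]. Tossou and Dimitrakakis [TD18] state an $(O(\log^2T),T^{-4})$-DP guarantee for Thompson Sampling. This concerns one point of the privacy curve, whereas GDP constrains the whole curve.

Earlier regret lower bounds apply to all private policies. Their privacy terms are logarithmic in $T$ under pure DP [SS18] and independent of $T$ under concentrated DP [AB24]. They cannot be polynomial, because batched algorithms achieve pure DP with logarithmic regret [SS19, HH22]. To our knowledge, ours is the first lower bound showing that fresh sampling costs polynomially more. Like [SS18], it changes the rewards of a rarely played arm.

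Our upper bound borrows several ideas. Separate accounting for positive and negative answers underlies the sparse vector technique [DR14] and target charging [CL23]. Exploring each arm with probability about $1/N$ appears in [JYXX23], and a bonus inversely proportional to the number of pulls appears in [SZZ22]. The regret proof uses the odds comparison of [AG17] and a maximal-deficit variable from the analysis of MOSS [LS20, Chapter 9]. We believe that the Gaussian–Rayleigh noise and its privacy analysis are new.

## 2 Model and Preliminaries

There are $N\ge2$ arms and $T\ge N$ rounds. Arm $i$ pays i.i.d. rewards in $[0,1]$ with mean $\mu_i$, and its gap is $\Delta_i=\max_j\mu_j-\mu_i$. In round $t$, a policy draws an arm $a_t$ from a distribution $\pi_t(\cdot\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$ and observes a reward $r_t$. Every randomized algorithm induces such a policy by conditioning on the history.

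The regret is $\mathbb E\sum_t\Delta_{a_t}$, and the worst-case regret is its supremum over instances. Logarithms are natural. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute, and a tilde hides logarithmic factors.

### 2.1 Thompson Sampling

Let $n_i$ and $S_i$ be the number and the sum of the rewards received from arm $i$ before the current round. Take an integer $b\ge0$ with $bN\le T$ and a real $c\ge1$. The algorithm $\mathrm{TS}(b,c)$ of [OAC24] pulls arm 1 for $b$ rounds, then arm 2 for $b$ rounds, and so on. Afterwards it plays the largest of the independent samples
$$\theta_{i,t}\sim\mathcal N\Big(\frac{S_i}{n_i+1},\frac c{n_i+1}\Big).$$
Ordinary Thompson Sampling is $\mathrm{TS}(0,1)$. We write $\bar b=\max\{b,1\}$.

**Theorem 1** ([OAC24], proofs of Lemmas 4 and 5 and Theorem 5). *$\mathrm{TS}(b,c)$ is $\sqrt{T/(c(\bar b+1))}$-GDP. After the pre-pulls, each arm with $(T-bN)\Delta_i^2\ge4$ contributes $O(c\log(T)/\Delta_i)$ to the regret.*

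### 2.2 Differential Privacy

We use the privacy model of [OAC24]. A reward stream $r\in[0,1]^T$ induces the law
$$P_r(a)=\prod_{t=1}^T\pi_t(a_t\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$$
on action sequences. Two streams are neighbors if they differ in one entry. Let $\Phi$ be the standard normal distribution function.

**Definition 1** ([DRS22]). A policy is *$\eta$-GDP* if, for all neighbors $r,r'$ and all $E\subseteq[N]^T$,
$$\Phi^{-1}(P_r(E))\le\Phi^{-1}(P_{r'}(E))+\eta.\tag{1}$$

This agrees with the definition by randomized tests, because $p\mapsto\Phi(\Phi^{-1}(p)+\eta)$ is concave. It is convenient to work with $L(p)=\sqrt{2\log(1/p)}$ in place of $-\Phi^{-1}(p)$. The two are related through $g(z)=L(\Phi(-z))$.

**Lemma 1.** *We have $0<g'\le1$ on $\mathbb R$, and $g'\ge\kappa$ on $[0,\infty)$, where $\kappa=(\pi\log2)^{-1/2}>0.677$.*

The proof is in Appendix A.1. Iterating (1) and using $0<g'\le1$ gives the following consequence.

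**Lemma 2.** *If a policy is $\eta$-GDP and $r,r'$ differ in at most $n$ entries, then $L(P_{r'}(E))\le L(P_r(E))+n\eta$ for every $E$.*

## 3 The GDP Guarantee of Thompson Sampling is Tight

This section shows that hiding the samples improves Theorem 1 by at most a small constant factor.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $T\ge C_0N^2(\bar b+1)$ and $\mathrm{TS}(b,c)$ is $\eta$-GDP, then*
$$\eta\ge\frac23\sqrt{\frac T{c(\bar b+1)}}.$$

We outline the argument, which Appendix A.2 gives in full. Compare the all-zero stream with the stream whose only nonzero entry is $r_1=1$. Consider the event that the arm receiving $r_1$ is played only $\bar b$ times. On this event the changed reward is never diluted, so almost every round adds a fixed amount to the log-likelihood ratio. Under the all-zero stream the event has probability at least $2^{-T}$, which is enough for Lemma 2 to give order $\sqrt T$.

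Theorem 2 forces the product $c(\bar b+1)$ to be large. Pre-pulls cost regret of order $bN$, and inflated variance costs order $\sqrt{cNT}$. Balancing them gives the following result, proved in Appendix B.1.

**Theorem 3.** *Every $\eta$-GDP choice of $(b,c)$ has worst-case regret*
$$\Omega\big(\min\{(NT/\eta)^{2/3},\ T/N\}\big).$$
*Conversely, let $\eta\le1$, $b=\lceil(T/\eta)^{2/3}N^{-1/3}\rceil$ and $c=T/(\eta^2b)$. If $bN\le T/2$, then $\mathrm{TS}(b,c)$ is $\eta$-GDP with worst-case regret $O((NT/\eta)^{2/3}\sqrt{\log T})$.*

Both parameters grow polynomially in this tuning. That agrees with the experiments of [OAC24], where intermediate values of $b$ and $c$ performed best.

**Remark 1.** Our lower bounds use very unlikely events, which GDP is required to control. They do not rule out a smaller $\epsilon$ in an $(\epsilon,\delta)$ guarantee for one given $\delta$.

## 4 Limits of the Privacy-Regret Trade-off

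We now allow arbitrary policies and isolate the property of Thompson Sampling that makes GDP expensive.

**Definition 2.** A history is *lopsided* if:

- it has length at least $T/2$;
- arm 1 has been played at least $T/4$ times and has always paid $1/2$;
- some other arm has paid $1$ on each of its pulls, of which there may be none.

A policy has *reaction time* $D$ if the following holds after every lopsided history of length at most $T-D$ that it can produce. If arm 1 continues to pay $1/2$, the probability of playing it in all of the next $D$ rounds is at most $1/2$.

Playing arm 1 keeps a history lopsided, so reaction times can be checked one round at a time. Here are three examples. In the last two, every arm is assumed to be pulled by round $T/2$.

1. $\mathrm{TS}(b,c)$ has reaction time $5$. The perfect arm's sample exceeds $1/2$ with probability at least $\Phi(-1/2)$, and arm 1's is below $1/2$ with probability at least $1/2$. The product exceeds $1/7$, and $(6/7)^5<1/2$. Pre-pulls after round $T/2$ never use arm 1.
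2. A *centered sampler* plays the largest of independent samples, each having its arm's empirical mean as a median. Their laws may otherwise depend arbitrarily on $T$, $\eta$ and the history. Arm 1 loses with probability at least $1/4$, so the reaction time is again $5$.
3. A policy that plays an empirically best arm with probability at least $1/N$ has reaction time $N$.

**Theorem 4.** *Let a policy be $\eta$-GDP with reaction time $D\le T/100$. On the instance where arm 1 always pays $1/2$ and all other arms pay $0$, its regret $R$ satisfies*
$$R\ge\min\Big\{\frac N{30\eta}\sqrt{\frac TD},\ \frac T{8000\,D\log(2ND)}\Big\}.$$

*Proof.* Put $q=T/D\ge100$ and $h=q/(1000\log(2ND))$. We may assume $R<h/8$.

The expected number of rounds with $a_t\ne1$ is $2R$, so some arm $i\ne1$ has at most $4R/N$ pulls in expectation. Let $E$ consist of the sequences with at most $h$ entries different from $1$ and at most $16R/N$ entries equal to $i$. By Markov's inequality, $E$ has probability at least $1/2$ on this instance.

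For $x\in(0,1]$ we have $|E|\le x^{-h}(1+Nx)^T$. Taking $x=1/(1000ND)$ gives
$$\log|E|\le h\log(1000ND)+q/1000\le0.007q.$$
Hence some $a\in E$ has probability at least $\frac12e^{-0.007q}\ge e^{-0.014q}$. This probability equals $P_r(a)$ for the fixed stream $r_t=\frac12\mathbf 1\{a_t=1\}$. Thus $L(P_r(a))\le0.2\sqrt q$.

Obtain $r'$ from $r$ by setting $r'_t=1$ whenever $a_t=i$. Divide the last $\lfloor q/2\rfloor D$ rounds into windows of length $D$. In at least $\lfloor q/2\rfloor-h\ge0.48q$ windows, $a$ plays only arm 1. Under $r'$, the history before each such window is lopsided. Therefore $P_{r'}(a)\le2^{-0.48q}$, and $L(P_{r'}(a))\ge0.8\sqrt q$.

The two streams differ in at most $16R/N$ entries. Lemma 2 gives $16R\eta/N\ge0.6\sqrt q$, which proves the claim. $\square$

For large $T$, every $\eta$-GDP centered sampler therefore has regret $\Omega(N\sqrt T/\eta)$ on this instance. To keep the $O(N\log T)$ regret of ordinary Thompson Sampling there, it needs $\eta=\Omega(\sqrt T/\log T)$.

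**Remark 2.** Theorem 4 also says what private algorithms with logarithmic regret give up. A $1$-GDP policy with regret $O(N\log T)$ on this instance must have reaction time $\Omega(T/(N\log^2T))$.

## 5 Attaining the Optimal Trade-off

To beat $N\sqrt T/\eta$, a sampler must move its median away from the empirical mean. Ours adds a fixed bonus and subtracts a standard Rayleigh variable $W$, defined by $\Pr[W>x]=e^{-x^2/2}$ for $x\ge0$.

> **Algorithm 1: Gaussian–Rayleigh Sampling**
>
> **Input:** $N$, $T$, an integer $d\in[1,N]$, and a scale $k\ge1$.
>
> Set $w=T/d$, $\quad\sigma_n=k\max\{(n/w)^{1/3},(n/w)^{2/3}\}$, $\quad s_t=k\sqrt d\,(t/T)^{1/4}$.
>
> For $t=1,\dots,T$:
> 1. For each arm $i$, draw independent $G_{i,t}\sim\mathcal N(0,1)$ and standard Rayleigh $W_{i,t}$, and set
> $$\theta_{i,t}=\frac{S_i+1+3k+\sigma_{n_i}G_{i,t}-s_tW_{i,t}}{n_i+1}.$$
> 2. Play and output $a_t=\arg\max_i\theta_{i,t}$, and update $S_{a_t}$ and $n_{a_t}$.

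Comparing sums with integrals gives
$$\sum_{t=1}^Ts_t^{-2}\le\frac{2w}{k^2},\qquad\sum_{n\ge1}\sigma_n^{-2}\le\frac w{k^2}\Big(\int_0^1x^{-2/3}dx+\int_1^\infty x^{-4/3}dx\Big)=\frac{6w}{k^2}.\tag{2}$$

### 5.1 Privacy Guarantees

Composing the Gaussian mechanism would charge $\sigma_n^{-2}$ for every round that an arm spends with $n$ pulls. The next lemma charges it only once.

**Lemma 3.** *Let $\rho=\sum_{t\le T}s_t^{-2}+\sum_{n\ge1}\sigma_n^{-2}$. If two streams differ only in one entry, and by at most $h$, then Algorithm 1 satisfies (1) with $\eta=\frac32h\sqrt\rho$.*

*Proof.* Let $\mathcal C(\beta)$ be the class of functions $f:\mathbb R\to[0,\infty)$ for which $f(y)e^{\beta y^2/2}$ is log-convex, including the zero function. This class grows with $\beta$ and is closed under translations. By Hölder's inequality it is closed under sums and mixtures. A product of members of $\mathcal C(\beta)$ and $\mathcal C(\beta')$ lies in $\mathcal C(\beta+\beta')$. We need two examples:

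- The function $y\mapsto\Pr[y+\sigma G>0]$ lies in $\mathcal C(\sigma^{-2})$, since it is an integral of translated Gaussian densities.
- The function $y\mapsto\Pr[y-sW<0]=e^{-y_+^2/(2s^2)}$ lies in $\mathcal C(s^{-2})$, since $y^2-y_+^2$ is convex.

Fix all rewards except $r_\tau=y$. The algorithm is defined for every real $y$, and we write $P_y$ for its output law. Fix a sequence $a$ and put $j=a_\tau$. The factors of $P_y(a)$ with $t\le\tau$ do not depend on $y$.

For $t>\tau$, condition on the samples of all arms other than $j$. Then $j$ wins exactly when
$$y+x+\sigma_{n_j}G_{j,t}-s_tW_{j,t}>0,$$
where $x$ does not depend on $y$. If $a_t=j$, condition also on $W_{j,t}$. The first example shows that the factor for round $t$ lies in $\mathcal C(\sigma_{n_j}^{-2})$. If $a_t\ne j$, condition on $G_{j,t}$ instead. The conditional probability is then zero or a translate of the second example, so the factor lies in $\mathcal C(s_t^{-2})$.

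The counts $n_j$ preceding the pulls of $j$ after round $\tau$ are distinct positive integers. Hence $P_y(a)\in\mathcal C(\rho)$. For any event $E$, both $f(y)=P_y(E)$ and $1-f$ therefore lie in $\mathcal C(\rho)$.

The function $f$ is smooth, because each nonconstant factor is a Gaussian convolution. By log-convexity, either $f$ is constant or $0<f<1$ everywhere. In the latter case, for every real $u$,
$$0\ge\log f(y+u)\ge\log f(y)+u(\log f)'(y)-\rho u^2/2.$$
Taking $u=(\log f)'(y)/\rho$ yields $|(\log f)'|\le\sqrt\rho\,L(f)$. Equivalently, $|(L\circ f)'|\le\sqrt\rho$.

Put $z=-\Phi^{-1}(f)$, so that $L\circ f=g(z)$. Lemma 1 gives $|z'|\le\sqrt\rho/\kappa$ wherever $z\ge0$. The same argument for $1-f$ covers $z\le0$. Since $1/\kappa<3/2$, the lemma follows. $\square$

**Remark 3.** The proof also covers the stronger model in which the input is a table of potential rewards and one row changes [AB24]. Interpolate linearly between the two rows. For each fixed $a$, a single observed reward then varies, with slope at most $1$ in absolute value.

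### 5.2 Regret Guarantees

Say that an instance has *variance factor* $v$ if each arm's reward $X$ satisfies $\mathbb Ee^{u(X-\mathbb EX)}\le e^{vu^2/8}$ for all real $u$. By Hoeffding's lemma, $v=1$ always works.

**Lemma 4.** *If $k^2\ge vw$, then Algorithm 1 has regret $O(Nk)$ on every instance with variance factor $v$.*

Appendix B.2 contains the proof. Overestimation costs $O(k)$ per arm, since the bonus drops below the gap after $O(k/\Delta_i)$ pulls. Underestimation of the best arm is charged to that arm's own pulls. Its $m$-th pull typically comes by round $O(Nm)$, when $s_t$ is still small, and this avoids a logarithmic factor.

**Theorem 5.** *Let $\eta\le1$ and $k=5\sqrt{T/d}/\eta$. Then Algorithm 1 is $\eta$-GDP and has worst-case regret $O(N\sqrt{T/d}/\eta)$, which is $O(\sqrt{NT}/\eta)$ for $d=N$. If $T>24k$, it has reaction time $6d$.*

*Proof.* By (2) and Lemma 3, the GDP parameter is at most $\frac32\sqrt{8w}/k<\eta$. Lemma 4 with $v=1$ gives the regret.

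After a lopsided history, $\theta_{1,t}<1$ whenever $G_{1,t}\le0$, because $n_1/2\ge T/8>3k$. The perfect arm $i$ has $\theta_{i,t}\ge1$ whenever $G_{i,t}\ge0$ and $s_tW_{i,t}\le3k$. Since $s_t^2\le dk^2$, arm 1 loses with probability at least $\frac14(1-e^{-1/d})\ge1/(8d)$. Finally, $(1-1/(8d))^{6d}<1/2$. $\square$

Reaction times beyond $6N$ can be exploited by repeating each action over a short block. Appendix B.4 does this and completes the trade-off.

**Theorem 6.** *Let $N\ge2$, $D\ge6$ and $\eta\le1$. For all sufficiently large $T$, the smallest worst-case regret of an $\eta$-GDP policy with reaction time $D$ is*
$$\Theta\Big(\sqrt{NT}+\frac N\eta\sqrt{\frac TD}\Big).$$

## 6 Conclusion

The GDP bound of [OAC24] can be improved by at most a factor of $3/2$, and the best tuning of their algorithm has regret exponent $2/3$ in $T$. Changing the sampling distribution lowers the exponent to $1/2$ and recovers the non-private minimax rate at constant $\eta$. No policy with bounded reaction time can lower it further, even when the gaps are large. We have not optimized the constants in Algorithm 1, and its behavior at practical horizons remains to be studied.

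## A Omitted Privacy Proofs

### A.1 Proof of Lemma 1

Let $\lambda(z)=-\log\Phi(-z)$, so that $\lambda'>0$ is the normal hazard rate and $(g')^2=(\lambda')^2/(2\lambda)$. Sampford [Sam53] proved that $0<\lambda''<1$ and that $\lambda''$ is increasing on $\mathbb R$.

The function $2\lambda-(\lambda')^2$ tends to $0$ at $-\infty$ and has derivative $2\lambda'(1-\lambda'')>0$. Hence $0<g'\le1$.

The function $(\lambda')^2-2\kappa^2\lambda$ vanishes at $0$. Its derivative $2\lambda'(\lambda''-\kappa^2)$ is positive on $[0,\infty)$, because $\lambda''(0)=2/\pi>\kappa^2$. Hence $g'\ge\kappa$ there. $\square$

### A.2 Proof of Theorem 2

Let $P$ and $P'$ be the output laws on the streams $(0,0,\dots,0)$ and $(1,0,\dots,0)$. Let $E$ be the event that the arm $j=a_1$ is played exactly $\bar b$ times. The first $\max\{bN,1\}$ actions have the same law under both streams. Call the remaining rounds *sampling rounds*.

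Put $\sigma=\sqrt{c/(\bar b+1)}$ and $u=1/\sqrt{c(\bar b+1)}\le1$. On $E$, the sample of arm $j$ in every sampling round has standard deviation $\sigma$. Its mean is $0$ under $P$ and $u\sigma$ under $P'$. All other samples have mean $0$ under both laws.

Under $P$, arm $j$ loses to any fixed other arm with probability $1/2$. Hence $P(E)\ge2^{-T}$.

Fix $a\in E$ consistent with the pre-pulls, and a sampling round $t$ with $a_t=i\ne j$. Condition on the earlier actions and set $X=\theta_{i,t}/\sigma$. Integrating out the sample of arm $j$ gives
$$\frac{P'(a_t=i)}{P(a_t=i)}=\mathbb E_P\Big[\frac{\Phi(X-u)}{\Phi(X)}\,\Big|\,a_t=i\Big].\tag{3}$$
The integrand is at most $1$, and it increases with $X$ because $\Phi$ is log-concave.

Fix $\alpha\in(0,1/2]$ and let $K=\lceil2\alpha^{-2}\log(2/\alpha)\rceil$. Arm $i$ wins if its sample is the only positive one, so $P(a_t=i)\ge2^{-N}$. If $n_i\ge KN(\bar b+1)$, it follows that
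$$P(X>\alpha\mid a_t=i)\le2^N\exp\Big(-\frac{\alpha^2(n_i+1)}{2(\bar b+1)}\Big)\le\alpha.$$
In such a round, (3) is at most $e^{-\ell(\alpha,u)}$, where
$$\ell(\alpha,u)=-\log\Big(\alpha+(1-\alpha)\frac{\Phi(\alpha-u)}{\Phi(\alpha)}\Big).$$

In at most $KN^2(\bar b+1)$ rounds does the played arm have fewer than $KN(\bar b+1)$ earlier pulls. These include all non-sampling rounds. If $C_0\ge K/\alpha$, their number is at most $\alpha T$. Multiplying the ratios and summing over $a\in E$ gives
$$P'(E)\le e^{-(1-\alpha)T\ell(\alpha,u)}P(E).$$

For $y\ge0$, the function $x\mapsto\sqrt{x+y}-\sqrt x$ is nonincreasing. Lemma 2 and $P(E)\ge2^{-T}$ therefore imply
$$\eta\ge\sqrt T\,H(\alpha,u),\qquad H(\alpha,u)=\sqrt{2\log2+2(1-\alpha)\ell(\alpha,u)}-\sqrt{2\log2}.$$
The function $H$ is smooth on $[0,1/2]\times[0,1]$ and vanishes at $u=0$. Thus $H(\alpha,u)/u$ extends continuously to this compact rectangle. At $\alpha=0$ it equals $(g(u)-g(0))/u\ge\kappa>2/3$. By uniform continuity, some absolute $\alpha>0$ satisfies $H(\alpha,u)\ge2u/3$ for all $u\in[0,1]$. Take this $\alpha$ and $C_0=K/\alpha$. $\square$

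## B Omitted Regret Proofs

### B.1 Proof of Theorem 3

Let $R$ be the worst-case regret of $\mathrm{TS}(b,c)$. The instance with rewards $(1,0,\dots,0)$ gives $R\ge b(N-1)$.

Next, let arm 1 always pay $\Delta=\min\{1,\sqrt{cN/T}\}$ and let the others pay $0$. In each round after the pre-pulls, some arm $i\ne1$ has $n_i+1\le3T/N$. Its sample exceeds $\Delta$ with probability at least $\Phi(-\sqrt3)$. Arm 1's sample is below $\Delta$ with probability at least $1/2$. So a suboptimal arm is played with probability at least $1/50$. At least half of the pre-pulls are also suboptimal. Hence
$$R\ge\tfrac1{50}\min\{T,\sqrt{cNT}\}\ge N/50.$$
Together the two instances give $R=\Omega(N(\bar b+1))$.

If $T<C_0N^2(\bar b+1)$ or $cN\ge T$, these bounds give $R=\Omega(T/N)$. Otherwise Theorem 2 applies, and
$$R^3=\Omega\big(N(\bar b+1)\cdot cNT\big)=\Omega(N^2T^2/\eta^2).$$

For the converse, $c\ge1$, and privacy follows from Theorem 1. Split the arms at the gap $3\sqrt{cN\log(T)/T}$. Smaller gaps contribute at most $T$ times this value, and larger gaps are covered by Theorem 1. The regret is thus $O(bN+\sqrt{cNT\log T})$. Substituting $b$ and $c$ gives the claim. $\square$

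### B.2 Proof of Lemma 4

Draw each arm's sequence of rewards in advance, and let $S_i(n)$ be the sum of the first $n$ rewards of arm $i$. Assume that arm 1 is optimal, and let $\mathbb E_1$ denote expectation conditional on its entire reward sequence. Define
$$\xi=\sup_{n\ge1}\frac{(n\mu_1-S_1(n)-k)_+}n,\qquad\varepsilon_0=\frac kw,\qquad\varepsilon_1=2\varepsilon_0+\xi,\qquad m_1=\frac k{\varepsilon_1}\le w.$$

Apply Ville's inequality to the supermartingale $\exp(u(n\mu_1-S_1(n))-nvu^2/8)$ with $u=8x/v$. This gives $\Pr[\xi>x]\le e^{-8kx/v}$, so $\mathbb E\xi\le v/(8k)\le\varepsilon_0$. As $T\varepsilon_0=dk$, we obtain
$$T\,\mathbb E\varepsilon_1\le3dk.\tag{4}$$
By the definition of $\xi$, when arm 1 has $n$ earlier pulls,
$$\theta_{1,t}\ge\mu_1-\xi+\frac{2k+\sigma_nG_{1,t}-s_tW_{1,t}}{n+1}.\tag{5}$$

Let $A_i(\varepsilon)$ count the rounds with $a_t=i$ and $\theta_{i,t}>\mu_i+\varepsilon$. Let $\tau_m$ be the round of the $m$-th pull of arm 1, or $T$ if there is none. We use three lemmas, proved in Appendix B.3.

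**Lemma 5.** *For $i\ne1$ and $\varepsilon_0\le\varepsilon\le k$, we have $\mathbb E_1A_i(\varepsilon)=O(k/\varepsilon)$.*

**Lemma 6.** *For $1\le m\le m_1$, we have $\mathbb E_1\tau_m=O(Nm)$.*

**Lemma 7.** *Let $s,z>0$ and $\sigma\ge0$. If $p\ge\Pr[sW-\sigma G<z]$, then $1-p\le12p(s^2+\sigma^2)/z^2$.*

**Splitting the regret.** Put $M_t=\max_{i\ne1}\theta_{i,t}$ and $Y_t=\mu_1-\xi-M_t$. Suppose that $a_t=i\ne1$ and $\Delta_i\ge2\varepsilon_0$. Either the round is counted by $A_i(\Delta_i/2)$, or $\Delta_i\le2(\mu_1-M_t)=2(\xi+Y_t)$. Therefore
$$\sum_t\Delta_{a_t}\le4T\varepsilon_1+\sum_{i:\Delta_i\ge2\varepsilon_0}\Delta_iA_i(\Delta_i/2)+2U,\qquad U=\sum_tY_t\mathbf 1\{Y_t>\varepsilon_1,\ a_t\ne1\}.$$
By (4) and Lemma 5, the first two terms have expectation $O(Nk)$. It remains to bound $U$.

**Charging $U$ to the pulls of arm 1.** Condition on arm 1's rewards, the past, and the other arms' current samples. Write $m=n_1+1$ and suppose $Y_t>\varepsilon_1$. By (5), the probability $p$ that arm 1 wins satisfies the hypothesis of Lemma 7 with $z=2k+mY_t$. Moreover,
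$$\frac{Y_t}{(2k+mY_t)^2}\le\min\Big\{\frac1{km},\frac1{m^2\varepsilon_1}\Big\}.$$
Lemma 7 lets us replace the event $a_t\ne1$ by the event $a_t=1$, which occurs at most once for each $m$. Thus
$$\mathbb E_1U\le12\sum_{m=1}^T\big(\mathbb E_1s_{\tau_m}^2+\sigma_{m-1}^2\big)\min\Big\{\frac1{km},\frac1{m^2\varepsilon_1}\Big\}.\tag{6}$$

For $m\le m_1$, Lemma 6 and Jensen's inequality give $\mathbb E_1s_{\tau_m}^2=O(dk^2\sqrt{Nm/T})$. Also $\sigma_{m-1}^2\le k^2(m/w)^{2/3}$. These terms of the sum in (6) total at most
$$O\big(dk\sqrt{N/T}\big)\sum_{m\le w}m^{-1/2}+kw^{-2/3}\sum_{m\le w}m^{-1/3}=O\big(k\sqrt{Nd}\big).$$

For $m>m_1$, use $s_t^2+\sigma_{m-1}^2\le2dk^2+\varepsilon_0^2m^2$ and $\sum_{m>m_1}m^{-2}\le2/m_1$. These terms total at most
$$\frac{4dk^2}{m_1\varepsilon_1}+\frac{T\varepsilon_0^2}{\varepsilon_1}\le5dk.$$
Since $d\le N$, we conclude that $\mathbb E_1U=O(Nk)$. $\square$

### B.3 Proofs of Auxiliary Lemmas

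*Proof of Lemma 5.* Suppose that a round counted by $A_i(\varepsilon)$ has $n_i=n$. Since $1+3k\le4k$,
$$(S_i(n)-n\mu_i)+4k+(\sigma_nG_{i,t}-s_tW_{i,t})>n\varepsilon.$$
One of three cases must hold:

- (a) $n<12k/\varepsilon$;
- (b) $S_i(n)-n\mu_i>n\varepsilon/3$;
- (c) $n\ge12k/\varepsilon$ and $\sigma_nG_{i,t}-s_tW_{i,t}>n\varepsilon/3$.

Each value of $n$ precedes at most one pull of arm $i$. Case (a) therefore contributes at most $13k/\varepsilon$. By the Chernoff bound, case (b) contributes at most
$$\sum_{n\ge1}e^{-2n\varepsilon^2/(9v)}\le\frac{9v}{2\varepsilon^2}\le\frac{9k}{2\varepsilon}$$
in expectation. The last step uses $v\le k\varepsilon_0$.

For case (c), note that $\Pr[W<x]\le x_+^2/2$. Hence, for $z>0$,
$$\Pr[\sigma G-sW>z]\le\frac{\mathbb E(\sigma G-z)_+^2}{2s^2}\le\frac{\mathbb E(\sigma G)_+^6}{2s^2z^4}\le\frac{4\sigma^6}{s^2z^4}.$$
Put $x=n/w$ and $y=\varepsilon/\varepsilon_0\ge1$. Then $n\varepsilon=kxy$, and $xy\ge1$ in case (c). So
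$$\frac{\sigma_n^6}{(n\varepsilon)^4}=\frac{k^2\max\{x^2,x^4\}}{(xy)^4}\le\frac{k^2}y.$$
Given the past, case (c) thus occurs in round $t$ with probability $O(k^2/(ys_t^2))$. By (2), the sum over $t$ is $O(w/y)=O(k/\varepsilon)$. None of these estimates involves the rewards of arm 1. $\square$

*Proof of Lemma 6.* Put $\varepsilon=k/(2m)$. Since $m\le m_1$, we have $\varepsilon_0\le\varepsilon\le k$ and $\xi\le k/m$. Consider the rounds $t\le\tau_m$, of which at most $m$ play arm 1.

If $M_t>\mu_1+\varepsilon$ and arm 1 is not played, then the round is counted by some $A_i(\varepsilon)$. By Lemma 5, the expected number of rounds with $M_t>\mu_1+\varepsilon$ is therefore $O(Nm)$.

If $M_t\le\mu_1+\varepsilon$, then (5) shows that arm 1 wins whenever $G_{1,t}\ge0$ and $s_tW_{1,t}<k/2$. This has conditional probability at least $\frac12(1-e^{-1/(8d)})\ge1/(18d)$. The expected number of such rounds is thus at most $18dm\le18Nm$. $\square$

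*Proof of Lemma 7.* Considering the event that $G\ge0$ and $sW<z$ gives
$$p\ge\tfrac12\big(1-e^{-z^2/(2s^2)}\big)\ge\tfrac16\min\{1,z^2/s^2\}.$$
If $z\le s$, then $(1-p)/p\le6s^2/z^2$. If $z>s$, then $p\ge1/6$, and Markov's inequality gives $1-p\le\mathbb E(sW-\sigma G)^2/z^2=(2s^2+\sigma^2)/z^2$. Both cases give the claim. $\square$

### B.4 Proof of Theorem 6

Every policy has worst-case regret $\Omega(\sqrt{NT})$ on Bernoulli instances when $T\ge N$ [ACFS02]. For large $T$, the first term of the minimum in Theorem 4 is the smaller one. Together these facts give the lower bound.

For the upper bound, set
$$d=\min\{N,\lfloor D/6\rfloor\},\quad B=\min\Big\{\Big\lfloor\frac D{6d}\Big\rfloor,\lfloor\eta^{-2}\rfloor\Big\},\quad T'=\lceil T/B\rceil,\quad k=\frac{5\sqrt{T'/d}}{B\eta}.$$
Then $dB=\Omega(\min\{D,N/\eta^2\})$. For large $T$ we also have $T'\ge N$ and $1\le k<T/(24B)$. Run Algorithm 1 with horizon $T'$. Play each chosen arm for $B$ consecutive rounds, report the average as one reward, and stop at round $T$.

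*Privacy.* Changing one reward moves one average by at most $1/B$. Lemma 3 and (2) give $\eta$-GDP.

*Reaction time.* Any $6dB\le D$ consecutive rounds contain the starts of $6d$ blocks. If the history at such a start is lopsided, arm 1 has completed at least $T/(4B)>6k$ blocks. The calculation in Theorem 5 shows that it then loses with probability at least $1/(8d)$. So the policy has reaction time $D$.

*Regret.* The averages have variance factor $v=1/B$. The condition $k^2\ge vT'/d$ holds because $B\eta^2\le1$. By Lemma 4, the regret is
$$O(BNk)=O\Big(\frac N\eta\sqrt{\frac T{dB}}\Big)=O\Big(\sqrt{NT}+\frac N\eta\sqrt{\frac TD}\Big).\qquad\square$$
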